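# A Two Stage Exchange for Random Power with Nearly Optimal Welfare Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design a day-ahead exchange for $n$ strategic renewable generators and load serving entities (LSEs), each trading at most one unit. Generators privately know their costs and how their output depends on the weather. LSEs privately know their values and shortfall costs. The weather is publicly observed and has a known distribution. Reserve power is available at price 1, which bounds every LSE's loss from a shortfall.

The exchange is incentive compatible and individually rational in expectation, and never runs a deficit. On every type profile it loses $O((\Gamma+\log n)\log^{5/2}n)$ expected welfare. Here $\Gamma$ is a factorization norm of the set of possible output profiles. It is at most $\sqrt d$ when outputs are linear in $d$ weather factors, however many scenarios there are.

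Two lower bounds show that the dependence on $\Gamma$ is needed. With $d$ independent sites, every such exchange loses $\Omega(\sqrt{\min(d,n)})$. For every set of profiles that is closed under $z\mapsto 1-z$, has dimension $d\le n/3$ and has $\Gamma\ge4$, every such exchange loses $\Omega(\Gamma/\log^{11/2}d)$.

## I. INTRODUCTION

Wind and solar power are traded before anyone knows how much will be produced. One way to manage this risk is to sell contracts of differing reliability, so that shortfalls go to the buyers who can best bear them [3], [4]. Doing so efficiently requires information held by strategic participants.

Each side of this market has been studied separately. Tang and Jain [2] buy random power from strategic generators. Dahlin and Jain [1] sell it to LSEs with private values and shortfall costs through a two stage VCG auction. They leave budget balance aside, and propose joining the two sides in one exchange as future work. Their later paper [5] studies competitive and Nash equilibria of two sided markets with convex costs.

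A truthful exchange that pays for itself must give up some welfare [6]. For one good and single unit traders, McAfee [7] gives up only one trade. Random power is harder, because power in each scenario is a separate good and types have several dimensions. Random halving [8], [9] handles several units and goods, with ex post guarantees and no reserve. Its relative loss decays as the inverse square root of market size, and its multi-good bound assumes gross substitutes and is exponential in the number of goods. The results of [10], [11] rely on distributional assumptions about types. Noisy price adjustment [12] has a loss nearly independent of the number of traders, but it is only approximately truthful, and the loss grows with the number of goods. The potential mechanism [13] can be adapted to our setting, where it loses $O(\sqrt n)$.

In this paper we construct the exchange proposed in [1] and identify what its welfare loss depends on. The relevant quantity $\Gamma$ measures how varied the generators' exposures to the weather are. With a fixed number of wind sites the total loss is polylogarithmic in $n$, even if supply fluctuates by an amount of order $n$. With independent generators supply fluctuates much less, yet a loss of order $\sqrt n$ is unavoidable.

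Each trader is quoted prices from a noisy price adjustment run without its bid. This is exactly truthful, but different traders see different prices, so neither power nor money balances. The main new idea is to repair both errors in a sequence of rounds used with geometrically decreasing probabilities. Each round absorbs the power imbalance of the previous round and recovers its deficit through a bid-ask spread. The merit order of LSEs, which also underlies [1], removes the dependence on the number of scenarios.

We borrow the basic noisy adjustment from [12], the shaping of the noise from [15], [16], and bid-independent offers and random fees from the digital goods literature [17]. Other tools are credited where they are used.

## II. PRELIMINARIES

### A. The Setting

The weather $\omega$ lies in a finite set $\Omega$, has known positive probabilities, and is observed by everyone in stage 2. Write $\langle p,y\rangle=\mathbb E_\omega[p(\omega)y(\omega)]$. There are $n\ge2$ risk neutral traders, each known to be an LSE or a generator. Power is divisible and can be spilled at no cost. Reserve power costs 1 per unit in stage 2.

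In stage 1 each trader $j$ receives a *contract* $a\in[-1,1]^\Omega$, which gives its net withdrawal in each scenario. Its expected value is $b_j(a)$. The contract $0$ means no trade, and $b_j(0)=0$.

As in [1], LSE $i$ has a private value $v_i\ge0$ and shortfall cost $c_i\ge0$. We assume $\gamma_i=v_i+c_i\le1$. If it is selected with delivery profile $a\in[0,1]^\Omega\setminus\{0\}$, then
$$b_i(a)=v_i-\gamma_i\,\mathbb E_\omega[1-a].$$

Generator $j$ has a private start-up cost $s_j\in[0,1]$ and a private output profile $Z_j\in\mathcal Z$. The set $\mathcal Z\subset[0,1]^\Omega$ is finite and public, and contains $0$. A generator that sells $z\in\mathcal Z$ decides whether to start, and must buy any deficiency from the reserve. Thus
$$b_j(-z)=-\min\{s_j+\mathbb E_\omega(z-Z_j)_+,\ \mathbb E_\omega z\}.$$

The operator covers a net withdrawal $y$ at expected cost $C(y)=\mathbb E_\omega[y_+]$. Expected social welfare is $\sum_jb_j(a_j)-C(\sum_ja_j)$, and its maximum is the *first best*.

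### B. Mechanism Design

A mechanism maps bids to random contracts and payments. Expectations are over the weather and the mechanism's randomness. There is no prior on types.

A mechanism is *incentive compatible (IC) in expectation* if truthful bidding maximizes each trader's expected payoff, whatever the others bid. It is *individually rational (IR) in expectation* if that payoff is nonnegative. It has *no deficit* if net payments to the operator cover its reserve purchases. Its *loss* is the first best minus its expected welfare, maximized over the roles and types of the $n$ traders.

*Example 1:* Take $k$ LSEs with $(v,c)=(1,0)$ and $k$ costless generators with constant output 1. Welfare is $k$, and each trader's marginal contribution is 1. Applying VCG to both sides therefore leaves a deficit of $k$. ∎

### C. The Parameter $\Gamma$

Let $|\cdot|$ be the Euclidean norm. A map $M:\Omega\to\mathbb R^r$ *represents* a contract $a$ if $a(\omega)=\hat a\cdot M(\omega)$ for some vector with $|\hat a|\le1$. Define
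$$\Gamma=\inf\{\mathbb E_\omega|M(\omega)|\ :\ r\ge1,\ M\text{ represents every }z\in\mathcal Z\}.$$

If $\mathcal Z$ spans a space of dimension $d$, then $\Gamma\le\sqrt d$. Indeed, let $M$ parametrize the ellipsoid of least volume containing $\pm\mathcal Z$. John's theorem gives weights $\mu_z\ge0$ with sum $d$ and $\sum\mu_z\hat z\hat z^{\top}=I$. Hence $|M(\omega)|^2=\sum\mu_zz(\omega)^2\le d$. This covers generators of private capacity at $d$ sites with any joint wind distribution.

## III. THE OPERATOR'S PROBLEM

Let $x_j$ be a lottery over trader $j$'s contracts, with mean contract $y_j$ and mean value $b_j(x_j)$. The *relaxed welfare* is
$$SW(x)=\sum_jb_j(x_j)-C\Big(\sum_jy_j\Big).$$
Let $W(S)$ be its maximum when only the traders in $S$ take part. Then $W=W([n])$ is at least the first best.

For a price vector $p\in\mathcal P=[0,1]^\Omega$, put
$$\phi_j(p)=\max_a\{b_j(a)-\langle p,a\rangle\}\in[0,1],\qquad F_S=\sum_{j\in S}\phi_j,\qquad F=F_{[n]}.$$
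These functions are convex. An LSE loses nothing by using only $\{0,1\}$-valued contracts, and $C(y)=\max_{p\in\mathcal P}\langle p,y\rangle$. The minimax theorem therefore gives
$$W(S)=\min_{p\in\mathcal P}F_S(p).\tag{1}$$

Let $T=\lceil\log_2n\rceil$, and fix $M$ representing $\mathcal Z$ with $\mathbb E_\omega|M|\le\Gamma+1$. Put $\rho(\omega)=|M(\omega)|+T+1$.

Given $p$, order the scenarios by increasing price. All ties in this paper are broken by fixed rules. For $0\le k\le2^T$, let $a^k$ deliver one unit in the scenarios in this order until the expected delivery reaches $k2^{-T}$, with partial delivery in the last scenario used. The *menu at $p$* is $\{a^0,\dots,a^{2^T}\}$ for an LSE and $-\mathcal Z$ for a generator.

**Lemma 1.** *(i) Trader $j$'s menu at $p$ contains a contract with $b_j(a)-\langle p,a\rangle\ge\phi_j(p)-1/n$. (ii) Both menus at $p$ are represented by one map $M^p$ with $|M^p(\omega)|\le\rho(\omega)$.*

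*Proof.* Part (i) needs proof only for an LSE with $\phi_i(p)>0$. Its best contract is the indicator of $\{p<\gamma_i\}$, which is an initial segment of the order. Rounding the probability of this segment up to a multiple of $2^{-T}$ costs at most $1/n$.

For (ii), let $f_I=a^{k'}-a^k$ for each dyadic interval $I=[k,k']\subseteq[0,2^T]$ with integer endpoints. At each of the $T+1$ scales, the $f_I$ are nonnegative and sum to 1. So the vector $\sqrt{T+1}\,(f_I(\omega))_I$ has norm at most $T+1$. It represents each $a^k$, since $a^k$ is a sum of at most $T+1$ of the $f_I$. Append this vector to $M(\omega)$. ∎

The same construction bounds $\Gamma$ in a second natural model. Suppose each output is an arbitrary nondecreasing function of the wind speed at one of $d$ sites, with $L$ speed levels per site. Such a function is a mixture of threshold indicators, so $\Gamma\le\sqrt d\,(\lceil\log_2L\rceil+1)$.

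## IV. STOCHASTIC EXCHANGE MECHANISM FOR RANDOM POWER

The exchange mixes two rules, each of which assigns lotteries and payments. The *posted rule* is nearly efficient but may run a small deficit. The *fee rule* raises the money to cover it. Set
$$\varepsilon=\tfrac1{100},\quad K=n^2,\quad\sigma=\Lambda Tn,\quad\Delta=6\Lambda T^{3/2}(\Gamma+T+2),\quad\theta=\Lambda'T\Delta,$$
where $\Lambda$ and $\Lambda'$ are sufficiently large absolute constants.

### A. The Price Process

The operator simulates the following process from the bids of a set of traders. It has rounds $t=0,\dots,T$. Each round consists of a *main run* followed by a *reference run*. A run has $K$ steps and starts at $p_1=0$. Main run 0 and all reference runs are called *plain*.

At step $k$, trader $j$ is assigned the contract $a_{jk}$ that it likes best, given the menu and charges in Table I. It also contributes an *entry* $e_{jk}$ to the price update.

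**TABLE I.** Step $k$ of a run

| | Plain run | Main run $t\ge1$ |
|---|---|---|
| Menu at | $p_k$ | $p_k^\#=(8p_k+\alpha_{t-1}+\beta_{t-1})/10$ |
| Charge for $a$ | $\langle p_k,a\rangle$ | $\langle p_k,a\rangle+\frac18\lvert\langle\alpha_{t-1}-\beta_{t-1},a\rangle\rvert$ |
| Entry $e_{jk}$ | $a_{jk}$ | $a_{jk}+2\ell_{j,t-1}(a^{\rm main}_{j\kappa}-a^{\rm ref}_{j\kappa})$ |

Here $\alpha_t$ and $\beta_t$ are the averages of the price vectors in the first row over main run $t$ and reference run $t$. The index $\kappa$ is uniform on $\{1,\dots,K\}$, drawn afresh at each step and common to all traders. The contracts $a^{\rm main}_{j\kappa}$ and $a^{\rm ref}_{j\kappa}$ are those of step $\kappa$ in round $t-1$. The weights $\ell_{jt}\in[-\varepsilon,\varepsilon]$ are defined below, with $\ell_{j0}=0$. We call the second term of the charge the *spread*.

Concatenate the maps of Lemma 1 for the one or three menus involved in the step. This gives a map $M_k$ with
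$$e_{jk}=\hat e_{jk}\cdot M_k,\qquad|M_k|^2\le3\rho^2,\qquad|\hat e_{jk}|^2\le2.$$
The operator draws independent standard Gaussian vectors $\xi_{k1},\dots,\xi_{kT}$, called *layers*, and forms the signal
$$X_k=\sum_je_{jk}+\sigma M_k\cdot(\xi_{k1}+\dots+\xi_{kT}).\tag{2}$$
The next price $p_{k+1}(\omega)$ is the point of $[0,1]$ nearest to $p_k(\omega)+X_k(\omega)/(KQ(\omega))$, where $Q=2\Lambda T^{3/2}\rho$.

The *record* contains all indices $\kappa$ and signals so far. After main run $t\ge1$, layer $t$ of every step so far, in all runs, is added to the record. Summing over those steps, define
$$L_{jt}=\exp\Big(-\sum_k\Big[\frac{\hat e_{jk}\cdot\xi_{kt}}\sigma+\frac{|\hat e_{jk}|^2}{2\sigma^2}\Big]\Big),\tag{3}$$
and let $\ell_{jt}$ be the point of $[-\varepsilon,\varepsilon]$ nearest to $L_{jt}-1$. Each trader's entries are thus determined by its own bid and the record.

### B. The Posted Rule

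For trader $j$, run the process on the other $n-1$ bids, with the same parameters. Choose main run $t\in\{1,\dots,T\}$ with probability $2^{-t}$, and choose one of its steps uniformly. Trader $j$ takes its best contract under that step's menu and charges. With the remaining probability $2^{-T}$ it does not trade. This defines its lottery, and it pays the expected charge.

### C. The Fee Rule

Let $W^\tau(S)$ be the value of $W(S)$ when every nonzero contract has its value reduced by a fee $\tau$. Let $x^\tau(S)$ attain it. Let $\overline W(S)$ be the average of $W^\tau(S)$ over $\tau\in\{2^{-1},\dots,2^{-2T}\}$. Define
$$\lambda_S=2\int_{1/2}^1\nu^{|S|-1}(1-\nu)^{n-|S|}d\nu,\qquad V=\sum_S\lambda_S\overline W(S),\qquad V_{-j}=\sum_S\lambda_S\overline W(S\setminus j).$$
This is a truncated form of the potential of Hart and Mas-Colell [14], which was used for cost sharing in [13]. Note that $\sum_{S\ni j}\lambda_S=1$ and $0\le V-V_{-j}\le1$.

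If $V\le\theta$, nobody trades or pays. Otherwise trader $j$'s lottery $x_j$ is the mixture of the $x_j^\tau(S)$, with $\tau$ uniform and $S\ni j$ drawn with probability $\lambda_S$. It pays
$$b_j(x_j)-(V-\theta)+(V_{-j}-\theta)_+.$$

### D. The Exchange

Trader $j$'s lottery and stage 1 payment are a mixture of the two rules, with weight
$$\delta_j=\theta/\max(\theta,V_{-j})$$
on the fee rule. Contracts are then drawn jointly as in Lemma 5 below. In stage 2, each trader pays $1/n$ of the operator's realized reserve cost minus $1/n$ of its expectation given the bids.

**Theorem 1.** *In the setting of Section II, the exchange is IC and IR in expectation and has no deficit in any realization. Its loss is*
$$O\big((\Gamma+\log n)\log^{5/2}n\big),$$
*with an absolute implied constant.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. In the same setting, consider any mechanism that is IC and IR in expectation and has no deficit in expectation.*

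*(a) If $\mathcal Z$ contains $d$ independent fair $\{0,1\}$-valued profiles and $\min(d,n)$ is sufficiently large, its loss is at least $c\sqrt{\min(d,n)}$.*

*(b) If $\mathcal Z$ is closed under $z\mapsto1-z$, spans a space of dimension $d\le n/3$, and has $\Gamma\ge4$, its loss is at least $c\,\Gamma/\log^{11/2}d$.*

Under the conditions of (b), the two theorems determine the optimal loss of each individual weather model up to a polylogarithmic factor in $n$.

For $d>n$, the potential mechanism [13] matches (a). Let $S_\nu$ contain each trader independently with probability $\nu$. Apply VCG with the reserve cost replaced by $H(a)=\int_0^1\mathbb E\,C(\sum_{j\in S_\nu}a_j)\,d\nu/\nu$. Each payment is at least the trader's marginal effect on $H$, and these effects sum to $C(\sum a_j)$. Also $0\le H(a)-C(\sum a_j)\le\int_0^1\sqrt{\nu n}\,d\nu/\nu=2\sqrt n$. So the worst loss over $d$-factor models is $\sqrt{\min(d,n)}$, up to polylogarithmic factors in $n$.

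The exchange makes little use of the reserve when all $\gamma_i\le\bar\gamma<1$. Replacing the operator's purchases by curtailment gains at least $1-\bar\gamma$ per unit. Its expected purchase is therefore at most the loss divided by $1-\bar\gamma$.

## V. PROOF OF THEOREM 1

Subsection A states four lemmas, which are proved in the Appendices. Subsection B derives the theorem from them.

### A. Properties of the Price Process

Unless stated otherwise, $\mathbb E$ refers to the process run on all $n$ bids. For main run $t$, let $x_{jt}$ be the empirical distribution of trader $j$'s contracts, $y_{jt}$ its mean, and $u_{jt}\in[0,1]$ the trader's average payoff. Put $y_t=\sum_jy_{jt}$. Primes denote the same objects for reference run $t$. Define
$$h_0=0,\qquad h_{t+1}=-2\sum_j\ell_{jt}(y_{jt}-y'_{jt}).$$
Averaged over $\kappa$, the entries of main run $t$ sum to $\sum_ja_{jk}-h_t$. So that run clears the market with an extra supply $h_t$. Note that $h_1=0$.

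**Lemma 2.** *Consider a run with extra supply $h$, where $h=0$ for a plain run. Let $A_k=\sum_ja_{jk}$, with average $\bar A$. Then*
$$\mathrm{err}:=C(\bar A-h)-\frac1K\sum_k\langle p_k,A_k-h\rangle$$
*has expectation at most $\Delta-2$. A plain run on any set $S$, with average price $\bar p(S)$ and empirical lotteries $x$, satisfies*
$$\mathbb E[F_S(\bar p(S))-SW(x)]\le\Delta.\tag{4}$$

**Lemma 3.** *Let $1\le t\le T$, and let $f$ be a bounded function of $j$'s bid and of the record up to the last signal of main run $t$. Its expectation in the process without $j$ is $\mathbb E[L_{jt}f]$. Moreover,*
$$\mathbb E|L_{jt}-1-\ell_{jt}|\le1/n.\tag{5}$$
*For plain runs and $j\in S$,*
$$\mathbb E\,\phi_j(\bar p(S\setminus j))\le(1+\varepsilon/T)\,\mathbb E\,\phi_j(\bar p(S))+1/n.\tag{6}$$

Statements (1), (4) and (6) also hold, with the same proofs, when values are reduced by a fee.

Let $p^*$ minimize $F$, and define the nonnegative quantities
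$$G(p)=F(p)-W,\qquad r_j(x_j;p)=\phi_j(p)-b_j(x_j)+\langle p,y_j\rangle,\qquad r_0(y)=C(y)-\langle p^*,y\rangle.$$
The function $r_0$ is sublinear and satisfies $r_0(y)\le\mathbb E_\omega|y|$. For any lotteries,
$$W-SW(x)=\sum_jr_j(x_j;p^*)+r_0\Big(\sum_jy_j\Big).\tag{7}$$
Put
$$R_t=\sum_jr_j(x_{jt};p^*)+r_0(y_t-h_t),\qquad D_t=\sum_j|\phi_j(\alpha_t)-\phi_j(\beta_t)|.$$
For $t\ge1$, put
$$\underline u_{jt}=\tfrac54\big(\phi_j(\alpha_t)-\tfrac1n\big)-\tfrac14\max\{\phi_j(\alpha_{t-1}),\phi_j(\beta_{t-1})\},\qquad N_t=\sum_j(u_{jt}-\underline u_{jt}).$$
Summing over traders gives
$$\sum_j\underline u_{jt}=W+\tfrac54G(\alpha_t)-\tfrac18\big(G(\alpha_{t-1})+G(\beta_{t-1})+D_{t-1}\big)-\tfrac54.\tag{8}$$

**Lemma 4.** *For $1\le t\le T$, we have $u_{jt}\ge\underline u_{jt}$ for all $j$, and $\mathbb E[N_t+R_t+G(\alpha_t)]\le8\Delta$.*

**Lemma 5.** *Given lotteries $x$, contracts can be drawn jointly so that every type of every trader $j$ has the same expected value as under $x_j$, and the expected reserve cost is at most $C(\sum_jy_j)+O(\Delta)$. If all lotteries are zero, so are all contracts.*

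### B. Proof of Theorem 1

The *profit* of a rule is its total payment minus $C(\sum_jy_j)$. Equivalently, it is relaxed welfare minus the traders' total payoff.

*Step 1: the posted rule has relaxed welfare at least $W-O(\Delta)$.* Let $x$ be its lotteries. Lemma 3 gives $y_j=\sum_{t=1}^T2^{-t}\mathbb E[L_{jt}y_{jt}]$. Reference run $t$ is independent of everything before it, and $\mathbb EL_{jt}=1$. Hence
$$\mathbb E[L_{jt}y_{jt}]=\mathbb E\big[y_{jt}+(L_{jt}-1)(y_{jt}-y'_{jt})\big].$$
Now use (5), $h_1=0$ and $|h_{T+1}|\le n\le2^T$. In every scenario,
$$\sum_jy_j=\sum_{t=1}^T2^{-t}\,\mathbb E\big[y_t-\tfrac12h_{t+1}\big]+O(1)=\sum_{t=1}^T2^{-t}\,\mathbb E[y_t-h_t]+O(1).$$
Since $0\le r_j\le3$, Lemma 3 also gives
$$r_j(x_j;p^*)\le(1+\varepsilon)\sum_{t=1}^T2^{-t}\,\mathbb E\,r_j(x_{jt};p^*)+3/n.$$
By (7), the sublinearity of $r_0$ and Lemma 4,
$$W-SW(x)\le(1+\varepsilon)\sum_{t=1}^T2^{-t}\,\mathbb ER_t+O(1)=O(\Delta).$$

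*Step 2: the posted rule has profit at least $-O(\Delta)$.* Let $\mu_j=\mathbb E\phi_j(\beta_t)$, which does not depend on $t$. By (5),
$$\mathbb E[L_{jt}u_{jt}]=\mathbb Eu_{jt}+\mathbb E[(L_{jt}-1)(u_{jt}-\mu_j)]\le\mathbb Eu_{jt}+\varepsilon\,\mathbb E|u_{jt}-\mu_j|+1/n.$$
As $\beta_t$ is independent of $\alpha_t$, Jensen's inequality gives $\sum_j\mathbb E|\phi_j(\alpha_t)-\mu_j|\le\mathbb ED_t$. The definition of $\underline u_{jt}$ then yields
$$\sum_j\mathbb E|u_{jt}-\mu_j|\le\mathbb E\big[N_t+\tfrac54D_t+\tfrac12D_{t-1}\big]+\tfrac54.$$
By (8), $\sum_ju_{jt}\le W+N_t+\frac54G(\alpha_t)-\frac18D_{t-1}$. Combining these bounds with Lemma 4,
$$\sum_j\mathbb E[L_{jt}u_{jt}]\le W+O(\Delta)+\tfrac1{20}\,\mathbb E[D_t-2D_{t-1}].$$
Multiply by $2^{-t}$ and sum. The last terms telescope to at most $2^{-T}\mathbb ED_T/20\le1$. So the traders' total payoff is at most $W+O(\Delta)$, and Step 1 gives the claim.

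*Step 3: if $V>\theta$, the fee rule has profit at least $V/(4T)$.* We first compare the market with the random subset $S=S_\nu$, for $\nu\in[\frac12,1]$. The argument follows the principle that private algorithms generalize [18].

Fix a fee $\tau$ and use the reduced values. By (4), $\Phi:=\mathbb EF_S(\bar p(S))\le\mathbb EW^\tau(S)+\Delta$. Also $\Phi=\nu\sum_j\mathbb E\phi_j(\bar p(S\cup j))$. By (1) and (6),
$$W^\tau([n])\le\sum_j\mathbb E\phi_j(\bar p(S))\le(1+\varepsilon/T)\,\Phi/\nu+1.$$
Average over $\tau$, and write $f(\nu)=\mathbb E\overline W(S_\nu)$. This gives $f(\nu)\ge(1-\varepsilon/T)\nu f(1)-2\Delta$. Hence
$$V=2\int_{1/2}^1f(\nu)\frac{d\nu}\nu\ge(1-\varepsilon/T)f(1)-3\Delta.$$
Since $f'(\nu)=\sum_j\mathbb E[\overline W(S_\nu\cup j)-\overline W(S_\nu\setminus j)]$, we also get
$$\sum_j(V-V_{-j})=2f(1)-2f(\tfrac12)\le(1+3\varepsilon/T)V+8\Delta.\tag{9}$$
At least half of the fees are at most $1/n$. Thus $f(1)\ge(W-1)/2$, and
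$$W\le3V+8\Delta.\tag{10}$$

Let $k^\tau(S)$ be the expected number of nonzero contracts in $x^\tau(S)$. Using these lotteries at fee $2\tau$ shows that $\tau k^\tau(S)\ge W^\tau(S)-W^{2\tau}(S)$. Sum over the $2T$ fees and use $W^1(S)=0$. It follows that the average of $\tau k^\tau(S)$ is at least $\overline W(S)/(2T)$.

Since $C$ is sublinear, the fee rule therefore has relaxed welfare at least $V+V/(2T)$. Trader $j$'s payoff is at most $V-V_{-j}$. By (9), the profit is at least $0.47V/T-8\Delta$. This is at least $V/(4T)$ when $\Lambda'\ge40$.

*Step 4: incentives.* In the posted rule, a trader gets its best contract from a menu containing $0$, and its bid affects neither the menu nor the charges. So this rule is IC and IR.

In the fee rule, suppose that trader $j$ bids $\hat b_j$, which produces $\hat V$ and $\hat x_j$. Omit the term $-(V_{-j}-\theta)_+$, which it cannot affect. Its payoff is then either $0$ or $\hat V+(b_j-\hat b_j)(\hat x_j)-\theta$. The latter is at most $V-\theta$, since the lotteries chosen for the false bid are feasible for the true one. Truthful bidding earns $(V-\theta)_+$ and is therefore optimal. It is IR because $V\ge V_{-j}$.

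The weight $\delta_j$ does not depend on $j$'s bid. Lemma 5 preserves the value of every type, and the stage 2 payment has mean zero for all bids. So the exchange is IC and IR in expectation.

*Step 5: budget and loss.* If $V\le\theta$, then every $\delta_j=1$ and nobody trades or pays. The loss is at most $W=O(\theta)$ by (10).

If $V>\theta$, put $\delta=\theta/V$. Then $0\le\delta_j-\delta\le(V-V_{-j})/V$, so (9) gives $\sum_j|\delta_j-\delta|\le2$. Each trader's values, payments and contracts are bounded. Replacing every $\delta_j$ by $\delta$ therefore changes relaxed welfare and profit by $O(1)$.

By the convexity of $C$, Steps 1–3 and Lemma 5, stage 1 payments exceed the expected reserve cost by at least
$$\delta\frac V{4T}-O(\Delta)=\frac{\Lambda'\Delta}4-O(\Delta).$$
The implied constant does not depend on $\Lambda'$, so this is nonnegative for large $\Lambda'$. The stage 2 payments make the operator's realized surplus equal to its expected surplus.

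Finally, expected welfare is at least $(1-\delta)W-O(\Delta)$, and $\delta W=O(\theta)$ by (10). The loss is thus $O(\theta)=O((\Gamma+\log n)\log^{5/2}n)$. ∎

## VI. PROOF OF THEOREM 2

### A. Information Rents

Both parts use the rent argument of [6]. Part (a) also resembles the cost sharing bounds of [21].

All LSEs have $(v,c)=(\frac12,\frac12)$, and the generators' profiles are fixed. Define the seminorm $\|z\|_*=\min_{k\in\mathbb R}\mathbb E_\omega|z-k|$ and the *margin* $g_j=\frac12\mathbb E_\omega Z_j-s_j$. Suppose the generators in $S$ start, with total output $Z_S$, and $k$ LSEs are selected. The best attainable welfare is
$$\frac k2-\mathbb E_\omega(k-Z_S)_+-\sum_{j\in S}s_j=\sum_{j\in S}g_j-\tfrac12\mathbb E_\omega|Z_S-k|\le\sum_{j\in S}g_j-\tfrac12\|Z_S\|_*.\tag{11}$$

Let the margins be independent, equal to $g^+$ with probability $q$ and to $g^-<g^+$ otherwise. Type $g^+$ can copy the bid and start-up decisions of type $g^-$. By IC and IR, generator $j$'s ex ante payoff is therefore at least
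$$\frac q{1-q}(g^+-g^-)\Pr(g_j=g^-,\ j\in S).$$
With no deficit, total expected payoff is at most expected welfare. Put $\psi_j=g^+$ for type $g^+$, and $\psi_j=g^--\frac q{1-q}(g^+-g^-)$ for type $g^-$. Then (11) gives
$$\mathbb E\Big[\sum_{j\in S}\psi_j-\tfrac12\|Z_S\|_*\Big]\ge0.\tag{12}$$

### B. Proof of Part (a)

Take $m=\min(d,\lfloor n/2\rfloor)$ generators with independent profiles, and let the other traders be LSEs. By the central limit theorem, $\frac12\|Z_S\|_*=c_0\sqrt{|S|}+o(\sqrt m)$ uniformly in $S$, where $c_0=(8\pi)^{-1/2}$.

Choose $g^-=0.9c_0/\sqrt m$, $g^+=2g^-$ and $q=\frac14$. Starting all generators and selecting a median number of LSEs gives expected welfare $(\frac54\cdot0.9-1)c_0\sqrt m-o(\sqrt m)$. So the expected first best is at least $(c_0/8-o(1))\sqrt m$.

Here $\psi_j\in\{2g^-,\frac23g^-\}$. Put $\chi=|S|/m$, and let $\bar q$ be the fraction of all generators with margin $g^+$. Then
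$$\sum_{j\in S}\psi_j\le mg^-\min\Big\{2\chi,\frac{2\chi+4\bar q}3\Big\}\le mg^-\Big(\sqrt\chi+\tfrac43\big|\bar q-\tfrac14\big|\Big).$$
Since $\mathbb E|\bar q-\frac14|=o(1)$, inequality (12) gives $0.1c_0\sqrt m\,\mathbb E\sqrt\chi\le o(\sqrt m)$. Thus $\mathbb E\chi=o(1)$. The mechanism's expected welfare is at most $mg^+\mathbb E\chi=o(\sqrt m)$, which proves (a). ∎

### C. Proof of Part (b)

We use three published results. In this subsection $c,C$ denote positive absolute constants.

1. *Factorization and volume* (the two main theorems of [22], combined). Take a finite set of vectors in a normed space of dimension at most $d$. Let $\Gamma_0$ be the maximum of $\mathrm{vol}(B)^{-1/m}$ over its linearly independent subsets $z_1,\dots,z_m$, where $B=\{w\in\mathbb R^m:\|\sum w_jz_j\|\le1\}$. Then the set lies in the image of the Euclidean unit ball under a linear map $U$ with $\mathbb E\|U\xi\|\le C\Gamma_0(1+\log d)^{7/2}$, for standard Gaussian $\xi$.

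2. *Reverse Santaló inequality* [23]. A symmetric convex body $B\subset\mathbb R^m$ and its polar satisfy $(\mathrm{vol}\,B\cdot\mathrm{vol}\,B^\circ)^{1/m}\ge c/m$.

3. *Covering and shattering* [24]. A set $E\subseteq[-1,1]^m$ $\delta$-shatters $J\subseteq[m]$ if there are levels $l_j$ such that, for every sign vector $\epsilon$, some $w\in E$ has $\epsilon_j(w_j-l_j)\ge\delta$ on $J$. For $0<\eta<1$, if $E$ does not $c\eta$-shatter any set of more than $k$ coordinates, then $2\exp(Ck\log^2(2m/\eta))$ cubes of radius $\eta$ cover $E$.

Apply the first result to $\mathcal Z$ modulo constants, with the norm $\|\cdot\|_*$. Write the mean zero representative of $Uw$ as $w\cdot M_0$. Then $\sqrt2\,(1,M_0)$ represents $\mathcal Z$. Since $\mathbb E_\omega|z-\mathbb E_\omega z|\le2\|z\|_*$, we get $\Gamma\le2+4\,\mathbb E\|U\xi\|_*$. As $\Gamma\ge4$, it follows that $\Gamma_0\ge c\Gamma/\log^{7/2}d$.

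Take $z_1,\dots,z_m$ attaining $\Gamma_0$. Then $m\le d$ and $B^\circ\subseteq[-1,1]^m$. The second result gives $\mathrm{vol}\,B^\circ\ge(8\eta)^m$ with $\eta=c\Gamma_0/m$. So at least $4^m$ cubes of radius $\eta$ are needed to cover $B^\circ$.

By the third result, $B^\circ$ $\delta$-shatters a set $J$ of size $k\ge cm/\log^2d$, where $\delta=c\eta$. Half the difference of the witnesses for $\epsilon$ and $-\epsilon$ lies in $B^\circ$. Therefore
$$\Big\|\sum_{j\in J}w_jz_j\Big\|_*\ge\delta\sum_{j\in J}|w_j|\quad\text{for all }w,\qquad k\delta\ge\frac{c\,\Gamma}{\log^{11/2}d}.\tag{13}$$

For each $j\in J$, create a pair of generators with profiles $z_j$ and $1-z_j$. The other $n-2k\ge k$ traders are LSEs. Put $e=\delta/16$, $g^+=4e$, $g^-=-3e$ and $q=\frac12$, so that $\psi_j\in\{4e,-10e\}$. The resulting costs lie in $[0,1]$, because $\delta\le\|z_j\|_*\le\min\{\mathbb E_\omega z_j,1-\mathbb E_\omega z_j\}$.

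A complete pair supplies one firm unit. Starting every pair whose margins have positive sum gives expected welfare $k(\frac14\cdot8e+\frac12\cdot e)=\frac52ke$.

Now add one sixth of (12) to the expectation of the bound (11). By (13), $\frac12\|Z_S\|_*$ is at least $8e$ times the number of pairs with exactly one member started. Such pairs contribute negatively to the combined bound. A started pair contributes $\frac{28}3e$ if both margins are $g^+$, and at most $0$ otherwise. So the mechanism's expected welfare is at most $\frac73ke$. Its loss is at least $ke/6=k\delta/96$, and (13) completes the proof. ∎

## VII. CONCLUSIONS

Given a reserve at a fixed price, strategic generators and LSEs can trade random power truthfully in expectation and without subsidy. The welfare given up is at most $1+\Gamma$ times a polylogarithmic factor. This is nearly optimal for independent sites and for the weather models of Theorem 2(b).

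Several questions remain. We have not optimized the logarithmic factors. The fee rule sums over all subsets of traders, so we make no claim of polynomial running time. Transmission constraints and markets with no reserve are not covered.

## REFERENCES

[1] N. Dahlin and R. Jain. A two stage stochastic mechanism for selling random power. arXiv:1809.09873, 2018.

[2] W. Tang and R. Jain. Market mechanisms for buying random wind. *IEEE Trans. Sustainable Energy*, 2015.

[3] C.-W. Tan and P. Varaiya. Interruptible electric power service contracts. *J. Economic Dynamics and Control*, 1993.

[4] E. Bitar et al. Selling random wind. *HICSS*, 2012.

[5] N. Dahlin and R. Jain. Two-stage electricity markets with renewable energy integration: market mechanisms and equilibrium analysis. arXiv:1909.00508, 2019.

[6] R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. *J. Economic Theory*, 1983.

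[7] R. P. McAfee. A dominant strategy double auction. *J. Economic Theory*, 1992.

[8] E. Segal-Halevi, A. Hassidim and Y. Aumann. MUDA: a truthful multi-unit double-auction mechanism. *AAAI*, 2018.

[9] E. Segal-Halevi, A. Hassidim and Y. Aumann. Double auctions in markets for multiple kinds of goods. *IJCAI*, 2018.

[10] S. Loertscher and C. Mezzetti. A dominant strategy double clock auction with estimation-based tâtonnement. *Theoretical Economics*, 2021.

[11] D. Bergemann, Y. Cai, K. Wang, J. Wu and R. Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489, 2026.

[12] J. Hsu, Z. Huang, A. Roth and Z. S. Wu. Jointly private convex programming. arXiv:1411.0998, 2014.

[13] S. Dobzinski and S. Ovadia. Combinatorial cost sharing. arXiv:1704.08480, 2017.

[14] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 1989.

[15] A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

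[16] C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[17] A. Goldberg, J. Hartline, A. Karlin, M. Saks and A. Wright. Competitive auctions. *Games and Economic Behavior*, 2006.

[18] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[19] M. Landsberger and I. Meilijson. Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion. *Annals of Operations Research*, 1994.

[20] N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.

[21] S. Dobzinski, A. Mehta, T. Roughgarden and M. Sundararajan. Is Shapley cost sharing optimal? *Games and Economic Behavior*, 2018.

[22] D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.

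[23] J. Bourgain and V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 1987.

[24] N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[25] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## APPENDIX I: PROOF OF LEMMA 2

Fix $\omega$ and write $X_k=A_k-h+\zeta_k$. The $\zeta_k$ are martingale differences, arising from $\kappa$ and the Gaussian layers. They satisfy
$$\mathbb E\zeta_k^2\le n^2+3\rho^2\sigma^2T\le KQ^2.$$
Since $|A_k-h|\le2n$, also $\mathbb EX_k^2\le2KQ^2$.

As in [25], expand $(p_{k+1}-p)^2$ for a fixed $p\in[0,1]$ and telescope. Taking the best $p$ gives
$$\Big(\sum_kX_k\Big)_+-\sum_kp_kX_k\le\frac{KQ}2+\frac1{2KQ}\sum_kX_k^2.$$
We have $\mathbb E[p_k\zeta_k]=0$ and $\mathbb E|\sum_k\zeta_k|\le KQ$. After division by $K$, scenario $\omega$ therefore contributes at most $\frac52Q(\omega)$ in expectation. Averaging over $\omega$,
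$$\mathbb E\,\mathrm{err}\le5\Lambda T^{3/2}(\Gamma+T+2)\le\Delta-2.$$

In a plain run, the average total payoff equals $SW(x)+\mathrm{err}$. By Lemma 1 and convexity, it is at least $F_S(\bar p(S))-1$. This proves (4). ∎

## APPENDIX II: PROOF OF LEMMA 3

The vector $\hat e_{jk}$ is determined before the layers of step $k$ are drawn. Given the past, the $k$th factor of (3) is the density of $\mathcal N(-\hat e_{jk}/\sigma,I)$ relative to $\mathcal N(0,I)$. Under the measure with density $L_{jt}$, the vectors $\tilde\xi_{kt}=\xi_{kt}+\hat e_{jk}/\sigma$, the other layers and the indices $\kappa$ therefore have the original joint law.

Substituting $\tilde\xi_{kt}$ in (2) cancels $e_{jk}$ exactly. Up to the last signal of main run $t$, layer $t$ enters the record only through (2). The other traders' entries depend only on their own bids and the record. By induction on the steps, the record has the law of the process without $j$.

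For (5), write $L=L_{jt}$. There are at most $3TK$ steps in (3), so $\sum_k|\hat e_{jk}|^2/\sigma^2\le v:=6/(\Lambda^2T)$. Conditioning step by step gives $\mathbb EL^q\le\exp(q^2v)$ for $|q|\ge1$. Markov's inequality with $q=\pm\varepsilon/(4v)$ yields
$$\Pr(|L-1|>\varepsilon)\le\Pr(|\ln L|>\varepsilon/2)\le2e^{-\varepsilon^2/(16v)}.$$
For large $\Lambda$ we have $\mathbb E(L-1)^2\le1$. Cauchy–Schwarz then gives
$$\mathbb E(|L-1|-\varepsilon)_+\le\sqrt2\,e^{-\varepsilon^2/(32v)}\le1/n,$$
which is (5).

For (6), cancel $e_{jk}$ in a single plain run by shifting each of the $T$ layers by $\hat e_{jk}/(\sigma T)$. The same calculation applies with $v=2/(\Lambda^2T^3)$ and with $\varepsilon/T$ in place of $\varepsilon$. Since $0\le\phi_j\le1$, inequality (6) follows. ∎

## APPENDIX III: PROOF OF LEMMA 4

*Lower bound on payoffs.* Fix $t\ge1$, and abbreviate $\alpha=\alpha_{t-1}$ and $\beta=\beta_{t-1}$. For a contract $a$, let $g(p)=b_j(a)-\langle p,a\rangle\le\phi_j(p)$. The payoff from $a$ at step $k$ is
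$$g(p_k)-\tfrac18|g(\alpha)-g(\beta)|=\tfrac54g(p_k^\#)-\tfrac14\max\{g(\alpha),g(\beta)\}.$$
Use the contract of Lemma 1 at $p_k^\#$, and average over $k$. By the convexity of $\phi_j$, we obtain $u_{jt}\ge\underline u_{jt}$.

*Control of the extra supply.* Let $R'_t=W-SW(x'_t)$. Define $B_0=0$ and $B_{t+1}=2\varepsilon(2R_t+2R'_t+B_t)$. We claim that for all $t\ge0$ and $p\in\mathcal P$,
$$|\langle p-p^*,h_t\rangle|\le\tfrac14G(p)+B_t.\tag{14}$$
This holds for $t=0$. Suppose it holds for $t$. Since $\langle p,y_t-h_t\rangle\le C(y_t-h_t)$,
$$\sum_jr_j(x_{jt};p)\le R_t+G(p)+\langle p-p^*,h_t\rangle\le R_t+\tfrac54G(p)+B_t.\tag{15}$$
In the same way, $\sum_jr_j(x'_{jt};p)\le R'_t+G(p)$. Now
$$\langle p-p^*,y_{jt}-y'_{jt}\rangle=r_j(x_{jt};p)-r_j(x_{jt};p^*)-r_j(x'_{jt};p)+r_j(x'_{jt};p^*),$$
and every $r_j$ is nonnegative. Therefore
$$|\langle p-p^*,h_{t+1}\rangle|\le2\varepsilon\big(\tfrac94G(p)+2R_t+2R'_t+B_t\big),$$
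which proves (14) for $t+1$.

*Upper bound on payoffs.* Let $\bar p$ be the average of the $p_k$ in main run $t\ge1$, and let $\Sigma$ be the average total spread paid. The definitions of $R_t$ and $\mathrm{err}$ give
$$\sum_ju_{jt}=W-R_t-\langle\bar p-p^*,h_t\rangle-\Sigma+\mathrm{err}.\tag{16}$$
Put $\bar G=G(\alpha)+G(\beta)$. Since $\bar p=\frac54\alpha_t-\frac18\alpha-\frac18\beta$, inequality (14) gives
$$|\langle\bar p-p^*,h_t\rangle|\le\tfrac5{16}G(\alpha_t)+\tfrac1{32}\bar G+\tfrac32B_t.$$
For each contract,
$$|g(\alpha)-g(\beta)|\ge|\phi_j(\alpha)-\phi_j(\beta)|-r_j(a;\alpha)-r_j(a;\beta).$$
Hence (15) gives $8\Sigma\ge D_{t-1}-2R_t-\frac54\bar G-2B_t$. Substitute both bounds in (16) and subtract (8). The terms in $D_{t-1}$ cancel, leaving
$$N_t+\tfrac34R_t+\tfrac{15}{16}G(\alpha_t)\le\tfrac5{16}\bar G+\tfrac74B_t+\mathrm{err}+\tfrac54.\tag{17}$$

*Induction.* Put $J_t=\mathbb E[N_t+R_t+G(\alpha_t)]$, with $N_0=0$. By (4), $J_0\le\Delta$, and $\mathbb E[R'_t+G(\beta_t)]\le\Delta$ for every $t$. Suppose that $J_{t-1}\le8\Delta$ and $\mathbb EB_{t-1}\le\Delta$. Then $\mathbb EB_t\le38\varepsilon\Delta\le\Delta$. By (17) and Lemma 2,
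$$\tfrac34J_t\le\big(\tfrac{45}{16}+\tfrac74+1\big)\Delta<6\Delta.$$
Thus $J_t\le8\Delta$. ∎

## APPENDIX IV: PROOF OF LEMMA 5

*A common merit order.* Let $\chi_i$ be the probability that LSE $i$ is selected. Its value is $\gamma_i\mathbb E_\omega y_i-c_i\chi_i$. So only $\chi_i$ and $\mathbb E_\omega y_i$ matter to it, whatever its type.

We use a comonotone improvement in the sense of [19]. Keep these numbers and the total delivery $Y=\sum_iy_i$ fixed. Subject to $0\le y_i\le\chi_i$, choose the $y_i$ to minimize $\sum_i\mathbb E_\omega y_i^2$.

Suppose that $Y(\omega)\le Y(\omega')$ but $y_i(\omega)>y_i(\omega')$. Some other LSE $i'$ then has $y_{i'}(\omega)<y_{i'}(\omega')$. Move a little expected delivery of $i$ from $\omega$ to $\omega'$, and the same amount of $i'$ in the opposite direction. This is feasible and lowers the objective, a contradiction. So every $y_i$ is a nondecreasing function of $Y$.

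Give LSE $i$ the contract $y_i/\chi_i$ with probability $\chi_i$, and $0$ otherwise. Choose $p$ that orders the scenarios by decreasing $Y$. Each new contract is a mixture of indicators of initial segments of this order. It is therefore within $1/n$, in the norm $\mathbb E_\omega|\cdot|$, of the convex hull of the LSE menu at $p$. Thus every contract in use equals $\hat a\cdot M^p$ with $|\hat a|\le1$, up to an error of $1/n$ in that norm.

*Joint rounding.* We use the following theorem of [20]. For vectors $w_l$ of norm at most 1, there are random signs $\epsilon_l$ such that $\mathbb E(u\cdot\sum_l\epsilon_lw_l)^2=O(|u|^2)$ for all $u$, with an absolute constant. A random global sign change makes each sign unbiased.

Draw $2^T$ independent samples from each trader's lottery. Consider the sum over traders of the sample means of $\hat a$. Its variance in any direction $u$ is at most $n2^{-T}|u|^2\le|u|^2$.

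While each trader has $2^k>1$ samples, pair them up. Apply the theorem to the half-differences of all pairs of all traders, and keep from each pair the member that its sign indicates. The sum of sample means changes by $2^{1-k}\sum_l\epsilon_lw_l$. Each sample survives with conditional probability $\frac12$, so each trader's last sample has the required distribution.

Summing over $k$, the total error in direction $u$ has expected absolute value $O(|u|)$. Take $u=M^p(\omega)$ and average over $\omega$. The expected reserve cost exceeds $C(\sum_jy_j)$ by at most $O(\mathbb E_\omega\rho)+2=O(\Delta)$. ∎
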